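# A Finite Simplicial Branch and Bound Algorithm for General Quadratic Programming over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horst and Thoai proved that their simplicial algorithm for quadratic programming over a polytope converges in the limit if the subdivision is exhaustive. We add two linear feasibility problems to each bound estimation and prove that, in exact arithmetic, the algorithm then stops after finitely many iterations at an exact global solution. This holds for every exhaustive subdivision and arbitrary real data, without any nondegeneracy assumption. A second implementation solves one convex quadratic program and polynomially many linear programs per simplex, and branches only in the space of the negative eigenvalues. It is finite under exhaustive subdivision, under pure ω-subdivision, and under every mixture of ω-subdivision and longest edge bisection.

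**Keywords:** general quadratic programming problem, global optimization, branch and bound algorithm, finite termination, ω-subdivision

## 1. Introduction

The subject of this article is the problem

$$f^*=\min\{f(x)=xQx+qx : x\in D\},\qquad D=\{x\in\mathbb R^n: a_ix\le b_i,\ i=1,\dots,m\}, \tag{QP}$$

where the data are real and $Q$ is, without loss of generality, symmetric. Sign constraints are counted among the inequalities. The set $D$ is supposed to be nonempty and bounded, and all subproblems are supposed to be solved exactly.

Horst and Thoai [12] treat (QP) by simplicial branch and bound with linear programming bounds. Their Theorem 3.3 says that, under exhaustive subdivision, each accumulation point of the best feasible points is optimal. Termination is guaranteed only for a positive tolerance. Guarantees of this type are also given for recent partitioning methods with semidefinite bounds [1, 26] and for methods that partition only the space of the negative eigenvalues [7, 24].

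Finite and exact partitioning methods are known for concave minimization and related problems with a solution at a vertex [2, 17, 22]. For general $Q$, the usual way to obtain a finite tree is to branch on the complementarity conditions instead of dividing the feasible set (Burer and Vandenbussche [6]; cf. also [25]). The method of Bomze and Danninger [4] is finite in nondegenerate situations. The cuts of Qu, Sun and Xu [21] are guaranteed to remove a stationary point at zero tolerance if it is nondegenerate and satisfies a second order condition. For rational data one can also stop at a tolerance derived from the input length and then round (cf. [23]), which is not possible for real data.

Our purpose is to show that ordinary simplicial partitioning becomes finite and exact for every Problem (QP) once the bounds are supplemented by a stationarity test. The main result, Theorem 3.5, covers two implementations.

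* **Implementation A** divides simplices in $\mathbb R^n$ and needs only linear programs. It is finite under the subdivision hypothesis of [12]. No simplex with diameter below an explicit number $\rho>0$ is divided, so that for integer data bisection yields a tree of polynomial depth.
* **Implementation B** divides simplices whose dimension is the number of negative eigenvalues of $Q$, and uses a convex quadratic relaxation. It is finite under exhaustive subdivision and also under any mixture of ω-subdivision and bisection.

Solutions may be degenerate or nonisolated and need not be vertices. Neither implementation uses a tolerance or knows the thresholds that occur in the proofs. We are not aware of an earlier finiteness theorem for general quadratic programs under these subdivision rules. No polynomial bound on the total number of iterations is claimed.

Several ingredients are borrowed. The scheme is that of [12], and the convex relaxation is standard [13]. Discarding regions without stationary points is familiar from interval methods [10]. The computation in Theorem 3.1 is of the kind used in [9, 18] to study stationary values, and recovering a stationary point from nearly active constraints by a linear program is a known device (cf. [8, Appendix A]). The treatment of affine maps by Farkas' lemma comes from robust optimization [3]. Convergence of ω-subdivision for concave minimization is due to Locatelli and Raber [16] (cf. also [15]); we prove the variant needed here.

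Section 2 states the algorithm. Section 3 develops the two implementations and proves finiteness. Examples follow in Section 4.

## 2. The algorithm

Let $C$ be a $(p\times n)$-matrix, to be specified later. For $S\subset\mathbb R^p$ put $D(S)=\{x\in D: Cx\in S\}$. The bounding operation assigns to each $p$-simplex $S$ a finite set $F(S)\subset D$ and a value $\mu(S)\in[-\infty,+\infty]$ such that

$$\mu(S)\le f^*\quad\text{whenever } D(S)\text{ contains an optimal solution of (QP).} \tag{1}$$

This is weaker than the customary requirement that $\mu(S)\le f$ on all of $D(S)$. The reason for weakening it is explained in Remark 3.1(b).

**Initialization:**

> Find a point $u\in D$ and a $p$-simplex $S^0\supset\{Cx:x\in D\}$;
> Compute $\mu(S^0)$ and $F(S^0)$;
> Replace $u$ by a best point of $\{u\}\cup F(S^0)$; $\gamma\leftarrow f(u)$;
> Set $\mathcal S\leftarrow\{S^0\}$ if $\mu(S^0)<\gamma$, and $\mathcal S\leftarrow\emptyset$ otherwise.

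**while** $\mathcal S\ne\emptyset$ **do**

> Remove any simplex $S$ from $\mathcal S$;
> Split $S$ into finitely many $p$-simplices $S_1,\dots,S_l$ with union $S$, and add them to $\mathcal S$;
> Compute $\mu(S_i)$ and $F(S_i)$ for $i=1,\dots,l$;
> Replace $u$ by a best point of $\{u\}\cup F(S_1)\cup\dots\cup F(S_l)$; $\gamma\leftarrow f(u)$;
> Delete from $\mathcal S$ all $S'$ with $\mu(S')\ge\gamma$.

**end while**

We call $S$ *settled* if $\mu(S)\ge\min\{f(x):x\in F(S)\}$, where $\min\emptyset=+\infty$. A *chain* is a sequence of generated simplices, each of which is one of the parts of its predecessor.

**Theorem 2.1** *Let (1) hold. If the algorithm stops, then $u$ is an optimal solution of* (QP). *If it does not stop, then it generates an infinite chain in which no simplex is settled.*

**Proof:** At termination the deleted simplices cover $S^0$. Hence, for one of them, $D(S)$ contains an optimal solution. Since $\gamma$ never increases, its final value satisfies $f(u)=\gamma\le\mu(S)\le f^*$.

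If the algorithm does not stop, the generated simplices form an infinite, finitely branching tree. By König's lemma this tree contains an infinite chain, all members of which are divided. A settled simplex is never divided, because $\gamma\le\mu(S)$ as soon as $F(S)$ has been used to update $u$. □

## 3. Implementation

By Theorem 2.1, we need bounds for which every infinite chain contains a settled simplex. Throughout, $|\cdot|$ is the Euclidean norm.

### Simplex division

A division rule is *exhaustive* if the diameters tend to zero along each infinite chain. Let $S=[v^1,\dots,v^{p+1}]$, and let $w=\sum_j\lambda_jv^j\in S$ be a point other than a vertex, written in barycentric coordinates. The *radial division* at $w$ has one part for each $j$ with $\lambda_j>0$, obtained by putting $w$ in the place of $v^j$.

*Bisection* means radial division at the midpoint of a longest edge. Kearfott [14] proved that a simplex $S'$ obtained from $S$ by $r$ successive bisections satisfies

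$$\operatorname{diam}S'\le(\sqrt3/2)^{\lfloor r/p\rfloor}\operatorname{diam}S. \tag{2}$$

### The stationarity test

A point $x\in D$ is *stationary* if $-\nabla f(x)=-(2Qx+q)$ is a nonnegative combination of those $a_i$ for which $a_ix=b_i$. Since the constraints are linear, every optimal solution is stationary. For $I\subset\{1,\dots,m\}$ define the polytopes

$$G_I=\Big\{x\in D:\ \nabla f(x)+\sum_{i\in I}y_ia_i=0\ \text{ for some } y\ge0\Big\},$$

$$K_I=\{x\in G_I:\ a_ix=b_i\ \ (i\in I)\}.$$

We call $I$ *admissible* for a polytope $X\subset D$ if $G_I$ contains all stationary points of (QP) that lie in $X$. The *test* of the pair $(X,I)$ consists of two linear feasibility problems and returns

$$\nu(X,I)=\begin{cases}+\infty &\text{if } X\cap G_I=\emptyset,\\ f(z)\ \text{ for some } z\in K_I &\text{if } X\cap G_I\neq\emptyset,\ K_I\ne\emptyset,\\ -\infty&\text{if } X\cap G_I\neq\emptyset,\ K_I=\emptyset.\end{cases}$$

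In the second case the test also delivers the feasible point $z$, which need not belong to $X$. In the first two cases we call the test *conclusive*.

**Theorem 3.1** *Every $z\in K_I$ minimizes $f$ over $G_I$. Consequently, if $I$ is admissible for $X$, then $\nu(X,I)\le f(x)$ for every stationary point $x\in X$.*

**Proof:** Let $x\in G_I$ and $z\in K_I$ have multipliers $y$ and $y'$, respectively. Since $f$ is quadratic and $a_iz=b_i$ for $i\in I$,

$$f(x)-f(z)=\tfrac12\big(\nabla f(x)+\nabla f(z)\big)(x-z)=\tfrac12\sum_{i\in I}(y_i+y_i')(b_i-a_ix)\ge0 .$$

If $I$ is admissible, a stationary point $x\in X$ lies in $X\cap G_I$. Hence $\nu(X,I)$ is either $-\infty$ or $f(z)\le f(x)$. □

### Bound estimation in the original space (Implementation A)

Let $p=n$ and let $C$ be the identity. For a simplex $S$ put

$$I(S)=\{i:\ a_iv\ge b_i\ \text{ for some vertex } v\text{ of }S\},$$

$$\mu(S)=\max\{\mu_0(S),\ \nu(S\cap D,I(S))\}.$$

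Here $\mu_0(S)$ is any lower bound for $f$ on $S\cap D$, for instance that of [12, Theorem 3.1], or simply $-\infty$. The set $F(S)$ contains the point delivered by the test, if there is one, and may contain other feasible points.

Let $\alpha=\max_i|a_i|$ and

$$\rho=\frac1\alpha\ \min_{I:\ G_I\ne\emptyset,\ K_I=\emptyset}\ \ \min_{x\in G_I}\ \max_{i\in I}\,(b_i-a_ix), \tag{3}$$

with $\rho=+\infty$ if no such $I$ exists. The empty index set does not occur in (3), since $K_\emptyset=G_\emptyset$.

**Theorem 3.2** *Implementation A satisfies (1). We have $\rho>0$, and every simplex with $\operatorname{diam}S<\rho$ is settled. If all entries of $Q$, $q$, $a_i$, $b_i$ are integers of absolute value at most $H$, then*

$$\rho\ge\big(4H^2(2n+1)\big)^{-(n+1)}. \tag{4}$$

**Proof:** A constraint that is active at a point of $S$ belongs to $I(S)$. Thus $I(S)$ is admissible for $S\cap D$, and (1) follows from Theorem 3.1.

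For each $I$ occurring in (3), the function $\max_{i\in I}(b_i-a_ix)$ is positive on the compact set $G_I$, because $K_I=\emptyset$. Hence $\rho>0$.

Suppose that the test is inconclusive for $I=I(S)$. Then $K_I=\emptyset$, and there is a point $x\in S\cap G_I$. For each $i\in I$ some vertex $v$ of $S$ satisfies

$$b_i-a_ix\le a_i(v-x)\le\alpha\operatorname{diam}S .$$

Therefore $\rho\le\operatorname{diam}S$. So if $\operatorname{diam}S<\rho$, then either $\mu(S)=+\infty$, or $\mu(S)\ge f(z)$ with $z\in F(S)$. In both cases $S$ is settled.

To prove (4), fix a set $I$ occurring in (3). The corresponding minimum over $G_I$ is the value of the linear program

$$\min\Big\{\tau:\ x\in D,\ \ 2Qx+q+\sum_{i\in I}y_ia_i=0,\ \ y\ge0,\ \ b_i-a_ix\le\tau\ \ (i\in I)\Big\}.$$

Its feasible set contains no line, so the value is attained at a vertex $(x,y,\tau)$. At this vertex the $a_i$ with $y_i>0$ are linearly independent, since otherwise $y$ could be moved in two opposite directions. After the vanishing $y_i$ are omitted, at most $2n+1$ variables remain. They solve a nonsingular square system with integer right-hand side and integer coefficients of absolute value at most $2H$. Since $\tau>0$, Cramer's rule and Hadamard's inequality give $\tau\ge(2H\sqrt{2n+1})^{-(2n+1)}$. Together with $\alpha\le H\sqrt n\le 2H\sqrt{2n+1}$, this yields (4). □

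**Remark 3.1**

(a) The proof applies equally to boxes or other polytopes in place of simplices.

(b) Theorem 3.2 implies that $\mu(S)\ge f^*$ whenever the diameter of $S$ is below the right-hand side of (4). Unless P = NP, no polynomial time bound $\mu_0(S)$ that is valid on all of $S\cap D$ has this property. Indeed, take $q=0$, an integer matrix $Q$, $D=\{x\ge0:\sum_jx_j\le1\}$ and $S=\varepsilon D$, where $\varepsilon$ is half the right-hand side of (4). If $Q$ is copositive, then $\mu_0(S)\ge f^*=0$. Otherwise $\mu_0(S)\le\min_Sf<0$. The bound would thus decide copositivity, which is co-NP-complete [19].

### Releasing constraints

If $p<n$, the sets $D(S)$ need not shrink to points, and they may keep meeting facets of $D$ that have no point in common. We therefore need a smaller admissible index set.

Put $\pi(x)=(Qx,qx)$. For a polytope $X\subset D$ let $X^i=\{x\in X:a_ix=b_i\}$. Let $V(X)$ be the convex cone of all affine maps $d(x)=Ex+d^0$ from $\mathbb R^n$ to $\mathbb R^n$ such that

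$$\pi(d(x))=0\quad(x\in\mathbb R^n),\qquad a_id(x)\le0\quad(x\in X^i,\ i=1,\dots,m).$$

We say that $i$ is *released* if some $d\in V(X)$ satisfies $a_id(x)\le-1$ on $X^i$. In particular, $i$ is released if $X^i=\emptyset$. Let $J(X)$ be the set of indices that are not released.

The set $J(X)$ is computed by $m$ feasibility checks and one linear program of polynomial size. If $X^i=\{x:Bx\le c\}$ is nonempty, then by Farkas' lemma $a_id(x)\le-\theta_i$ holds on $X^i$ if and only if

$$\xi B=a_iE,\qquad \xi c+a_id^0\le-\theta_i\qquad\text{for some }\xi\ge0 .$$

We maximize $\sum_i\theta_i$ subject to these linear conditions (one system for each nonempty $X^i$), the linear equations $\pi\circ d=0$, and $0\le\theta_i\le1$. Since maps in $V(X)$ can be scaled and added, an optimal solution has $\theta_i=1$ for the released indices and $\theta_i=0$ for the others.

**Theorem 3.3** *The set $J(X)$ is admissible for $X$. There is a number $\delta>0$, depending only on the data of* (QP), *such that the test of $(X,J(X))$ is conclusive for every nonempty polytope $X\subset D$ with $\operatorname{diam}\pi(X)<\delta$.*

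**Proof:** Let $x\in X$ be stationary, say $-\nabla f(x)=\sum y_ia_i$ with $y\ge 0$, the sum being over the constraints active at $x$. For $d\in V(X)$ we have

$$\sum y_i\,a_id(x)=-2xQd(x)-qd(x)=0 ,$$

and no term on the left is positive. Hence $y_i=0$ for each released $i$, so $x\in G_{J(X)}$.

Suppose that no $\delta$ has the stated property. Then there are polytopes $X_r\subset D$ with inconclusive tests and $\operatorname{diam}\pi(X_r)\to0$. Passing to a subsequence, we may assume that $J(X_r)=J$ is constant and that there are points $x^r\in X_r\cap G_J$ converging to some $\bar x\in G_J$. Moreover, $K_J=\emptyset$.

Let $\Phi=\{x\in D:\pi(x)=\pi(\bar x)\}$, and let $I_0$ be the set of constraints that are active on the whole of $\Phi$. By averaging points of $\Phi$ we find $z\in\Phi$ and $\eta>0$ with $a_iz<b_i-\eta$ for all $i\notin I_0$. Let $\Pi$ be the orthogonal projection onto the subspace

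$$\{s\in\mathbb R^n:\ \pi(s)=0,\ a_is=0\ (i\in I_0)\},$$

and put $d(x)=\Pi(z-x)$. For $x\in\Phi$ the vector $z-x$ lies in this subspace, so $x+d(x)=z$. Thus the open set

$$U=\{x:\ a_i(x+d(x))<b_i-\eta\ \text{ for all } i\notin I_0\}$$

contains $\Phi$. On the compact set $D\setminus U$ the function $|\pi(x)-\pi(\bar x)|$ is bounded away from zero, whereas its maximum on $X_r$ tends to zero. Hence $X_r\subset U$ for large $r$.

For such $r$ and $i\notin I_0$ we obtain $a_id(x)<-\eta$ on $X_r^i$. For $i\in I_0$ we have $a_id\equiv0$, and also $\pi\circ d=0$. So $d/\eta$ belongs to $V(X_r)$ and releases every $i\notin I_0$. This means that $J\subset I_0$. Since $\bar x\in\Phi\cap G_J$, it follows that $\bar x\in K_J$, a contradiction. □

### Bound estimation in the space of the negative eigenvalues (Implementation B)

Let $p\ge1$ be the number of negative eigenvalues of $Q$, counted with multiplicity. (For $p=0$ the problem is convex.) Write $Q=R^TR-C^TC$, where $C$ has $p$ rows, so that $f(x)=|Rx|^2-|Cx|^2+qx$.

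For a $p$-simplex $S=[v^1,\dots,v^{p+1}]$, let $\ell_S$ be the affine function that agrees with $|t|^2$ at the vertices, and let $\varphi_S(t)=\ell_S(t)-|t|^2$. For $t=\sum_j\lambda_jv^j\in S$ we have

$$\varphi_S(t)=\sum_j\lambda_j|v^j-t|^2,\qquad\text{hence}\qquad \min_j|v^j-t|^2\le\varphi_S(t)\le(\operatorname{diam}S)^2. \tag{5}$$

If $S$ is contained in a $p$-simplex $\hat S$, then for the same $t$

$$\varphi_{\hat S}(t)-\varphi_S(t)=\ell_{\hat S}(t)-\ell_S(t)=\sum_j\lambda_j\varphi_{\hat S}(v^j)\ge0. \tag{6}$$

If $D(S)=\emptyset$, put $\mu(S)=+\infty$ and $F(S)=\emptyset$. Otherwise solve the convex quadratic program

$$\beta(S)=\min\{h_S(x):x\in D(S)\},\qquad h_S(x)=|Rx|^2+qx-\ell_S(Cx)=f(x)-\varphi_S(Cx).$$

Let $\omega=\omega(S)$ be any optimal solution, and let

$$\Delta=\Delta(S)=f(\omega)-\beta(S)=\varphi_S(C\omega).$$

If $\Delta>0$, then $C\omega$ is not a vertex of $S$, and the radial division at $C\omega$ is called the *ω-subdivision* of $S$.

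For $j=1,\dots,p+1$ the function $L_j(x)=f(x)-|R(x-\omega)|^2+|Cx-v^j|^2$ is affine, so

$$X_j=\big\{x\in D(S):\ \|R(x-\omega)\|_\infty\le\sqrt\Delta,\ \ \|Cx-v^j\|_\infty\le\sqrt\Delta,\ \ 0\le L_j(x)-\beta(S)\le2\Delta\big\}$$

is a polytope. We set

$$\mu(S)=\max\Big\{\beta(S),\ \min_j\nu\big(X_j,J(X_j)\big)\Big\}.$$

The set $F(S)$ consists of $\omega$ and the points delivered by these $p+1$ tests.

**Theorem 3.4** *Implementation B satisfies (1). There is a number $\Delta_0>0$, depending only on the data, $R$, $C$ and $S^0$, such that every $p$-simplex $S\subset S^0$ with $D(S)=\emptyset$ or $\Delta(S)<\Delta_0$ is settled.*

**Proof:** The case $D(S)=\emptyset$ is trivial. For $x\in D(S)$, optimality of $\omega$ gives $\nabla h_S(\omega)(x-\omega)\ge0$, and therefore

$$f(x)=h_S(x)+\varphi_S(Cx)\ge\beta(S)+|R(x-\omega)|^2+\varphi_S(Cx). \tag{7}$$

Let $x\in D(S)$ be optimal for (QP). Then $f(x)\le f(\omega)=\beta(S)+\Delta$, so each of the last two terms in (7) is at most $\Delta$. By (5), $|Cx-v^j|^2\le\Delta$ for some $j$. For this $j$, inequality (7) yields $L_j(x)\ge\beta(S)$, while $L_j(x)\le f(x)+\Delta\le\beta(S)+2\Delta$. Thus $x\in X_j$. Theorems 3.1 and 3.3 now give $\nu(X_j,J(X_j))\le f^*$. Since also $\beta(S)\le f^*$, condition (1) holds.

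Next, let $s$ be the difference of two points of one of the sets $X_j$. Then $\|Rs\|_\infty\le2\sqrt\Delta$ and $\|Cs\|_\infty\le2\sqrt\Delta$, and the constraint on $L_j$ gives

$$\big|qs+2(R\omega)(Rs)-2v^j(Cs)\big|\le2\Delta .$$

We have $Qs=R^TRs-C^TCs$. Moreover $\omega\in D$, $v^j\in S^0$ and $\Delta\le(\operatorname{diam}S^0)^2$. It follows that $\operatorname{diam}\pi(X_j)\le c_0\sqrt\Delta$ for each nonempty $X_j$, with a constant $c_0>0$ independent of $S$.

Put $\Delta_0=(\delta/c_0)^2$. If $\Delta<\Delta_0$, then all $p+1$ tests are conclusive, trivially for empty $X_j$ and by Theorem 3.3 otherwise. Each of them returns $+\infty$ or the value of $f$ at a point of $F(S)$. Hence $S$ is settled. □

### Finiteness of the algorithm

**Theorem 3.5** *Let $D$ be nonempty and bounded. In each of the following cases the algorithm stops after finitely many iterations with an exact optimal solution of* (QP), *regardless of the order in which simplices are selected:*

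(i) *Implementation A is used with an exhaustive division rule.*

(ii) *Implementation B is used with an exhaustive division rule.*

(iii) *Implementation B is used, and each division is an ω-subdivision or a bisection, the choice between them being arbitrary.*

**Proof:** By Theorem 2.1 it suffices to exclude an infinite chain $S^1\supset S^2\supset\cdots$ without settled members. In case (i) such a chain has $\operatorname{diam}S^r\ge\rho$ for all $r$ by Theorem 3.2, which contradicts exhaustiveness. For Implementation B, Theorem 3.4 and (5) give

$$D(S^r)\ne\emptyset,\qquad \Delta_0\le\Delta(S^r)\le(\operatorname{diam}S^r)^2\qquad\text{for all } r. \tag{8}$$

This excludes case (ii).

Consider case (iii). Write $\varphi_r$, $h_r$, $\omega^r$ for the objects belonging to $S^r$, and let $w^r$ be the point at which $S^r$ is divided. The value $\varphi_r(w^r)$ equals $\Delta(S^r)$ for an ω-subdivision and $(\operatorname{diam}S^r)^2/4$ for a bisection. By (8),

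$$\varphi_r(w^r)\ge\kappa:=\Delta_0/4\qquad\text{for all } r. \tag{9}$$

Number the vertices $v^{r1},\dots,v^{r,p+1}$ so that $S^{r+1}$ arises from $S^r$ by putting $w^r$ in one position and keeping the others. Let $N$ be the set of positions that are changed infinitely often. After dropping finitely many members of the chain, we may assume that $v^{rj}=v^j$ is independent of $r$ for $j\notin N$. For $j\in N$ and large $r$ we have $v^{rj}=w^s$ for some $s<r$, and $s\to\infty$ as $r\to\infty$.

We first show that the set $T=\bigcap_rS^r$ satisfies

$$T=\operatorname{conv}\{v^j:j\notin N\}. \tag{10}$$

Choose a subsequence along which $v^{rj}\to\bar v^j$ for all $j$. The limits lie in $T$. Passing to the limit in the barycentric representations of a point of $T$ shows that $T=\operatorname{conv}\{\bar v^1,\dots,\bar v^{p+1}\}$.

Let $j\in N$. Then $\bar v^j$ is a limit of points $w^s=\sum_i\lambda_{si}v^{si}$ with $s\to\infty$, and $\sum_i\lambda_{si}|v^{si}-w^s|^2\ge\kappa$ by (5) and (9). Along a further subsequence the weights and the vertices converge. This gives a convex combination $\bar v^j=\sum_i\lambda_it^i$ with $t^i\in T$ and $\sum_i\lambda_i|t^i-\bar v^j|^2\ge\kappa$. So $\bar v^j$ is not an extreme point of $T$. All extreme points of the nonempty polytope $T$ are therefore among the $v^j$ with $j\notin N$, which proves (10). In particular, $h_r=h_1$ on $D(T)$ for all $r$.

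By compactness, $D(T)=\bigcap_rD(S^r)$ is nonempty, and $\eta_r=\max\{\operatorname{dist}(t,T):t\in S^r\}$ tends to zero. Hoffman's theorem [11] states that the distance from a point to the nonempty solution set of a fixed system of linear inequalities is at most a constant times the largest violation. Applied to $D(T)$, it gives a constant $c_1$ with

$$\operatorname{dist}(x,D(T))\le c_1\operatorname{dist}(Cx,T)\qquad(x\in D).$$

Now write $C\omega^r=\sum_j\lambda_jv^{rj}$ in barycentric coordinates and put $\varepsilon_r=\sum_{j\in N}\lambda_j$. Convexity of the distance function gives $\operatorname{dist}(C\omega^r,T)\le\varepsilon_r\eta_r$. Hence there is a point $x^r\in D(T)$ with $|x^r-\omega^r|\le c_1\varepsilon_r\eta_r$.

For large $r$ and $j\in N$, relations (6) and (9) give $\varphi_1(v^{rj})=\varphi_1(w^s)\ge\varphi_s(w^s)\ge\kappa$. Using (6) once more, we obtain

$$h_r(\omega^r)-h_1(\omega^r)=\sum_j\lambda_j\varphi_1(v^{rj})\ge\kappa\varepsilon_r .$$

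Let $c_2$ be a Lipschitz constant of $h_1$ on $D$. Since $x^r\in D(T)\subset D(S^r)$ and $\omega^r$ minimizes $h_r$ on $D(S^r)$,

$$h_1(\omega^r)+\kappa\varepsilon_r\le h_r(\omega^r)\le h_r(x^r)=h_1(x^r)\le h_1(\omega^r)+c_1c_2\eta_r\varepsilon_r .$$

As $\eta_r\to0$, this forces $\varepsilon_r=0$ for all large $r$. For such $r$, an ω-subdivision would change a position outside $N$, which is impossible. So from some index on all divisions in the chain are bisections. Then $\operatorname{diam}S^r\to0$ by (2), contrary to (8). □

**Corollary** *For Implementation A with bisection, the depth of the branch and bound tree is at most*

$$n+5n\log_2\max\{1,\ \operatorname{diam}S^0/\rho\}.$$

*For integer data bounded by $H$, this is $O\big(n^2\log(2nH)+n\log(2+\operatorname{diam}S^0)\big)$, independently of $m$.*

**Proof:** A simplex of depth $r$ that is divided has diameter at least $\rho$. By (2) and $\log_2(2/\sqrt3)>1/5$, we get $\lfloor r/n\rfloor\le5\log_2(\operatorname{diam}S^0/\rho)$. Its parts have depth $r+1\le n\lfloor r/n\rfloor+n$. The second assertion follows from (4). □

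**Remark 3.2**

(a) Horst and Thoai [12, Remark 3.2(a)] recommend, as a heuristic, dividing radially at the solution of the relaxation unless one of its positive barycentric coordinates is small, and bisecting otherwise. Case (iii) shows that this rule is finite for every value of its threshold when it is used with Implementation B. We make no such assertion for their linear relaxation.

(b) If $f$ is concave, we may take $R=0$. Then Implementation B also needs only linear programs.

(c) The number $\Delta_0$ comes from a compactness argument, and we give no depth bound for Implementation B.

## 4. Illustrative examples

The first two examples show that Theorem 3.5 fails if the test is omitted. They can be checked by hand; no computational experiments are reported.

**Example 1** Let $f(x)=x^2-x$ and $D=S^0=[0,1]$, with constraints $-x\le0$ and $x\le1$ numbered 1 and 2. The optimal value is $f(1/2)=-1/4$.

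On $S=[s,t]$ the bound of [12] is $\min\{s^2-s,\ st-t\}=-t(1-s)$. This is less than $-1/4$ whenever $s\le1/2\le t$ and $s<t$. So the original algorithm does not stop at zero tolerance, however the intervals are divided.

For the test we find

$$K_\emptyset=\{1/2\},\qquad G_{\{1\}}=[1/2,1],\qquad G_{\{2\}}=[0,1/2],\qquad G_{\{1,2\}}=[0,1],$$

and $K_I=\emptyset$ for $I\ne\emptyset$. Thus $\rho=1/2$. With the bound of [12] as $\mu_0$, Implementation A bisects $[0,1]$, $[0,1/2]$ and $[1/2,1]$. The test returns $+\infty$ on the two outer quarters and delivers $z=1/2$ on the two inner ones. The algorithm stops after three iterations. The two halves also show that the strict inequality $\operatorname{diam}S<\rho$ in Theorem 3.2 cannot be weakened.

**Example 2** Consider the indefinite problem

$$\min\{2x_1^2-x_2^2:\ -x_1\le x_2\le x_1,\ \ x_1\le1,\ \ 0\le x_3\le1\}.$$

Its solutions form the segment $\{(0,0,x_3):0\le x_3\le1\}$, on which $f$ and $\nabla f$ vanish. Take $Rx=\sqrt2\,x_1$, $Cx=x_2$ and $S^0=[-1,1]$. For $S=[s,t]\subset S^0$ with $s\le0\le t$ and $s<t$ we obtain

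$$\beta(S)=st-(s+t)^2/8<0 .$$

Hence the convex relaxation alone never closes the gap.

On $S^0$ we have $\beta=-1$, $\omega_1=\omega_2=0$ and $\Delta=1$. The two polytopes $X_j$ are $\{x\in D:\ x_1\le1/\sqrt2,\ \pm x_2\ge0\}$. Each meets both $x_3=0$ and $x_3=1$, so a test using all constraints that it meets would be inconclusive. The map $d(x)=(0,0,1-2x_3)$ releases these two constraints, and $J=J(X_j)$ consists of the constraints $\pm x_2\le x_1$. The set $K_J$ is the solution segment. Therefore $\mu(S^0)=0$, and Implementation B stops without any division.

**Example 3** Some decision problems depend on whether $f^*$ is exactly zero. A symmetric matrix $Q$ is copositive if and only if $\min\{xQx:x\ge0,\ \sum_jx_j\le1\}=0$. The simplicial test of Bundfuss and Dür [5] need not terminate for matrices on the boundary of the copositive cone, although finite tests of other kinds exist (cf. [20]). By Theorem 3.5(i), Implementation A with any exhaustive rule decides copositivity for every real symmetric matrix, using linear programs only. In the same way, applied to the quadratic formulation in [12, Example 2], it decides in finitely many iterations whether a linear complementarity problem has a solution in a prescribed simplex, and finds one if it exists.
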